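# Multidimensionally Substitutable Languages Only Count: Structure and Stochastic Finite Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qD-substitutable multiple context-free languages are a standard example of mildly context-sensitive languages that can be learned from positive data. We show that for $q\ge2$ they have a very rigid structure. For each alphabet $\Sigma$ there is one finite automaton such that membership in any qD-substitutable language depends only on the state reached and on the number of occurrences of each letter. We also show that qD-substitutability by itself forces a language to be multiple context-free exactly when $|\Sigma|\le4q$. These results yield a polynomial-time stochastic finite learner that needs no individual string to be probable.

## 1 Introduction

A learner that identifies a language in the limit from text [7] never knows that it has succeeded. *Stochastic finite (SF) learning* [12] asks for more. The examples are drawn at random, and the learner must stop with a grammar that is exactly correct with prescribed confidence.

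One would like to achieve this for classes that can describe natural languages, and thus multiple agreements, crossed agreements and duplication. A prominent candidate is Yoshinaka's class of *qD-substitutable multiple context-free languages (MCFLs)* [15], which carries the substitutability of Clark and Eyraud [4] from strings to $q$-tuples of strings. Kuriyama [11] has recently enlarged it by requiring substitutability only between tuples that have the same image in a finite monoid. Case, Yoshinaka and Zeugmann [3] proved that Yoshinaka's class is efficiently SF learnable if the target grammar is *$\mu$-observable*. This means that each rule is witnessed by one particular string of probability at least $\mu$.

Two questions decide how far this approach reaches. The first is what these languages can express. Individual examples and non-examples are known [11, 15], and Kuriyama shows that regular languages restricted by an abelian constraint satisfy his condition. To our knowledge, no structure theorem has been given for either class. The second question is whether they can be learned when, as with natural sentences, every single string is improbable.

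This paper answers both for $q\ge2$. Section 3 shows that a 2D-substitutable language depends only on letter counts and on a bounded amount of order information, the same for all languages over the alphabet. Kuriyama's condition likewise admits only finitely many counters. Hence all MCFLs in these classes are recognized in linear time, and none enforces duplication or item-by-item agreement. Section 4 proves that over at most $4q$ letters *every* qD-substitutable language is an MCFL, whereas over $4q+1$ letters some are undecidable. Section 5 replaces observability by the assumption that each rule is *used* with probability at least $\mu$. The number of examples is then polynomial in the expected string length, and polylogarithmic in it over at most $4q$ letters.

## 2 Preliminaries

Fix an alphabet $\Sigma$ with $\sigma$ letters. We write $\lambda$ for the empty string and $\psi(x)\in\mathbb N^\Sigma$ for the vector of letter counts of $x$. The set of factors of strings in $L$ is $\mathrm{Fac}(L)$. The strings $u'u''$ and $u''u'$ are *conjugate*.

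An *$m$-word* is an $m$-tuple of nonempty strings. An *$m$-context* is an element of $\Sigma^*(\Box\Sigma^+)^{m-1}\Box\Sigma^*$. Filling the holes of a context $w$ from left to right with an $m$-word $\boldsymbol v$ gives the string $w\odot\boldsymbol v$. We write $\boldsymbol u\equiv_L\boldsymbol v$, or $\boldsymbol u\equiv\boldsymbol v$, if
$$w\odot\boldsymbol u\in L\iff w\odot\boldsymbol v\in L\qquad\text{for all $m$-contexts }w.$$
On single strings, including $\lambda$, the symbol denotes the syntactic congruence. Any two strings outside $\mathrm{Fac}(L)$ are congruent, and a string congruent to a factor is a factor.

**Definition 1.** A language $L$ is *qD-substitutable* [15] if, for $m\le q$ and all $m$-words $\boldsymbol u,\boldsymbol v$, the existence of a context $w$ with $w\odot\boldsymbol u,\ w\odot\boldsymbol v\in L$ implies $\boldsymbol u\equiv_L\boldsymbol v$.

A *guard* is a homomorphism $g$ from $\Sigma^*$ to a finite monoid. We call $L$ qD-substitutable *under $g$* if the implication holds whenever $g(u_i)=g(v_i)$ for all $i$.

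The trivial guard gives Yoshinaka's condition. Kuriyama's $(f,g)$-tuple substitutability [11] with $f\ge2$ implies 2D-substitutability under $g$.

**Definition 2.** A *frame* is an expression
$$F(\boldsymbol n)=x_0u_1^{n_1}x_1\cdots u_k^{n_k}x_k\qquad(\boldsymbol n\in\mathbb N^k)$$
with *constants* $x_i\in\Sigma^*$ and *loops* $u_i\in\Sigma^+$. The factors $u_i^{n_i}$ are its *runs*. We put $P_F(L)=\{\boldsymbol n\mid F(\boldsymbol n)\in L\}$.

A *counting automaton* is a deterministic finite automaton with finitely many counters. They start at zero, and transitions may increment them but never test them. If each state is given a semilinear set of accepted counter vectors, we obtain a *deterministic Parikh automaton* [10].

We use three known results.

**Proposition 1 (Seki et al. [13]).** *MCFLs are closed under finite unions and rational transductions, and $\psi(L)$ is semilinear for every MCFL $L$.*

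**Proposition 2 (Ho [9]).** *For every $k$, the strings over $a_1,\bar a_1,\dots,a_k,\bar a_k$ in which each $a_i$ occurs as often as $\bar a_i$ form an MCFL $O_k$.*

**Proposition 3 (Eilenberg and Schützenberger [5]).** *Every class of a congruence on the monoid $\mathbb N^k$ is semilinear.*

## 3 Structure of multidimensionally substitutable languages

### 3.1 Reduction to counters

Definition 1 resembles the term condition that defines abelian algebras [6], and it too forces commutation. The reason is that two different pairs can produce the same string in the same context.

**Lemma 1.** *Let $L$ be 2D-substitutable under $g$. Let $\alpha xyx\beta\in\mathrm{Fac}(L)$, where $\alpha,x,\beta$ are nonempty, $g(\alpha xy)=g(\alpha)$ and $g(yx\beta)=g(\beta)$. Then*
$$\alpha\,xy\,z\,\beta\equiv\alpha\,z\,yx\,\beta\qquad\text{for all }z\in\Sigma^+.$$

*Proof.* Let $s\,\alpha xyx\beta\,t\in L$. The pairs $\langle\alpha xy,\beta\rangle$ and $\langle\alpha,yx\beta\rangle$ have equal guard values and share the context $s\Box x\Box t$. So they are equivalent. Apply this to all contexts $s'\Box z\Box t'$. ∎

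Let $g\colon\Sigma^*\to M$ be a guard and put $B=\sigma|M|^2+3$. Consider a string $p$ of length $B$. Label each of its $B-2$ inner positions by its letter and by the $g$-values of the parts of $p$ before and after it. Two labels coincide, so we can fix a factorization
$$p=\alpha\,cyc\,\beta,\qquad c\in\Sigma,\quad\alpha,\beta\ne\lambda,\quad g(\alpha cy)=g(\alpha),\quad g(yc\beta)=g(\beta).$$

We define a counting automaton with one counter $n_p$ for each $p\in\Sigma^B$. A state consists of a list of strings of length $B$, each occurring at most twice, and a buffer of length less than $B$. Both are initially empty. The frame of a state is the concatenation of the list and the buffer, with the second occurrence of each $p$ in the list replaced by $\alpha(cy)^{n_p}c\beta$.

Each input letter is appended to the buffer. If the buffer thereby becomes $p\in\Sigma^B$, there are two cases.

- If $p$ occurs in the list fewer than twice, it is moved to the end of the list. If this is its second occurrence, $n_p$ is raised from 0 to 1.
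- Otherwise $n_p$ is incremented and the buffer is shortened to $\alpha c\beta$.

Apart from the appended letter, only the second case changes the string represented by the frame and the counters. That change has the form
$$t_0\,p\,t_1\,\alpha\,z\,yc\,\beta\ \longmapsto\ t_0\,p\,t_1\,\alpha\,cy\,z\,\beta,\qquad z=(cy)^{n_p}c\beta\,t_2\,\alpha c.$$
It preserves $\psi$. If $p\in\mathrm{Fac}(L)$, the two sides are congruent by Lemma 1. Otherwise neither side is a factor, and they are congruent again. Induction on the input gives the following.

**Theorem 1.** *For every guard $g$ there is a counting automaton, with a frame attached to each state, that has the following property. If it reaches the frame $F_x$ and the exponents $\boldsymbol n_x$ on input $x$, then $\psi(x)=\psi(F_x(\boldsymbol n_x))$, and $x\equiv_LF_x(\boldsymbol n_x)$ for every $L$ that is 2D-substitutable under $g$.*

**Corollary 1.** *Let $L$ be 2D-substitutable under some guard.*

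(a) *Suppose that $x_vy_v\in L$ for all $v\in\{0,1\}^*$, where $|x_v|$ is polynomially bounded in $|v|$. Then $x_vy_{v'}\in L$ for some $v\ne v'$ of equal length.*

(b) *The following are equivalent: $L$ is an MCFL; $P_F(L)$ is semilinear for every frame $F$; $L$ is accepted by a deterministic Parikh automaton. In this case $L$ is recognized in linear time, and its complement is an MCFL.*

*Proof.* (a) By Theorem 1, the strings of length at most $\ell$ fall into polynomially many congruence classes. So for large $n$, two of the $2^n$ strings $x_v$ with $|v|=n$ are congruent.

(b) The language $\{a_1^{n_1}\cdots a_k^{n_k}\mid F(\boldsymbol n)\in L\}$ is an image of $L$ under a rational transduction. Thus the first condition implies the second by Proposition 1. The second implies the third by Theorem 1.

Assume the third condition. Fix a state, and a regular language $R$ over $\bar a_1,\dots,\bar a_k$ whose letter counts are the vectors accepted in that state. Relate each input reaching the state to the strings $y\bar y$, where $y$ lists its counter increments and $\bar y\in R$. This relation is rational. The input is accepted exactly when it is related to a member of $O_k$. Propositions 1 and 2 show that $L$ is an MCFL.

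Finally, binary counters can be incremented in amortized constant time, and semilinear sets are closed under complement. ∎

Part (a) says that $L$ cannot force one part of a sentence to repeat another part, mirror it, or agree with it item by item. Dimension two is essential, since $\{xcx^R\mid x\in\{a,b\}^*\}$ is 1D-substitutable [4].

### 3.2 Moving loops

From now on there is no guard, and $L$ is 2D-substitutable. A *swap* replaces $x_0x_1x_2x_3$ by $x_0x_2x_1x_3$, provided that

- all $x_i$ are nonempty and $|x_0|\ge2$,
- $x_0$ and $x_1$ end with the same letter, and
- $x_2$ and $x_3$ begin with the same letter.

**Lemma 2.** (a) *A swap applied to a string in $\mathrm{Fac}(L)$ gives a congruent string.*

(b) *Let $u^4\in\mathrm{Fac}(L)$, and let $v$ be a conjugate of $u$ with last letter $c$. Then for all $t\in\Sigma^*$,*
$$c\,t\,u^3\equiv cv\,t\,u^2\qquad\text{and}\qquad u^3\,t\,c\equiv u^2\,t\,cv.$$

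*Proof.* (a) Let $x_0$ end with the letters $ac$, let $x_1=yc$, and let $x_2$ and $x_3$ begin with $b$. Since $acycb\in\mathrm{Fac}(L)$, Lemma 1 with $z=cx_2$ gives $ac\,x_1x_2\,b\equiv ac\,x_2x_1\,b$.

(b) Write $u=u'u''$ and $v=u''u'$ with $u'\ne\lambda$, and let $b$ be the first letter of $v$. The string $u^4=u'v^3u''$ contains $cvvb$. Lemma 1 gives $c\,v\,tu'\,b\equiv c\,tu'\,v\,b$. Appending the rest of $vu''$ yields the first claim.

For the second claim, write $cv=\tilde vc$. Then $\tilde v$ is a conjugate of $u$ that begins with $c$. Apply the first claim to the reversal of $L$, which is also 2D-substitutable. ∎

Thus a copy of a loop can leave its run and reappear, suitably conjugated, directly before or after any occurrence of one of its letters.

Call a set $I$ of loop indices of a frame *connected* if it forms a connected graph when $i$ and $j$ are joined whenever $u_i$ and $u_j$ share a letter. Take a connected set $I$, one of its loops $u$, and positive integers $\boldsymbol m=(m_i)_{i\in I}$. Starting from $u$, insert $m_i$ conjugates of $u_i$ for each $i\in I$, one at a time. Each conjugate is inserted directly after an occurrence of its own last letter. Connectedness makes this possible. We fix one way of doing it and call the result $u[\boldsymbol m]$.

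Each insertion keeps the first letter, the last letter and all pairs of cyclically adjacent letters. It adds only the cyclically adjacent pairs of the inserted loop. Hence

- $u[\boldsymbol m]$ has the same first and last letters as $u$;
- $\psi(u[\boldsymbol m])=\psi(u)+\sum_{i\in I}m_i\psi(u_i)$;
- the two-letter factors of $u[\boldsymbol m]^2$ are exactly those of the strings $u_i^2$ with $i\in I$.

Now suppose that $u_i^4\in\mathrm{Fac}(L)$ for all $i\in I$. Let a string contain pairwise disjoint occurrences of $u$ and of $u_i^{m_i+2}$ for $i\in I$. By Lemma 2(b), we obtain a congruent string if we replace this $u$ by $u[\boldsymbol m]$ and each $u_i^{m_i+2}$ by $u_i^2$. We say that $\boldsymbol m$ is *gathered* on the *seed* $u$.

### 3.3 Reduction to letter counts

For $z\in\Sigma^+$ we define a directed multigraph $\Gamma_z$. Take one separate edge for each letter that occurs in $z$, and identify the head of $a$ with the tail of $b$ whenever $ab$ is a factor of $zz$. Walks in $\Gamma_z$ are read as strings.

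**Lemma 3.** *Let $apb$ and $ap'b$ be walks in $\Gamma_z$, where $a,b\in\Sigma$ and $\psi(p)=\psi(p')$. There is a number $J$, independent of $L$, such that $z^J\in\mathrm{Fac}(L)$ implies $apb\equiv_Lap'b$.*

*Proof.* Call a string *obtainable* if it is a factor of a string derived from a power of $z$ by swaps. By Lemma 2(a), each obtainable string lies in $\mathrm{Fac}(L)$ once a sufficiently high power of $z$ does, and this power does not depend on $L$. We first show that every walk is obtainable.

By working in separate parts of a higher power of $z$, we can produce any three obtainable strings in a prescribed order, after a nonempty prefix. If the two-letter strings $ef$, $ed$ and $cd$ are obtainable, a swap at the cuts
$$\cdots e\,|\,f\cdots e\,|\,d\cdots c\,|\,d\cdots$$
produces $cf$. Induction along a chain of identifications now shows that every walk of length two is obtainable. Next, if $te$ and $ed$ are obtainable, where $t$ is a string, a swap at the cuts
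$$\cdots te\,|\cdots e\,|\,d\cdots e\,|\,d\cdots$$
produces $ted$. Hence all walks are obtainable.

The rest follows the transposition argument of Thérien and Weiss [14]. It uses finitely many walks, chosen independently of $L$, and we take $J$ so large that all of them are in $\mathrm{Fac}(L)$.

We use induction on $|p|$, the case $p=\lambda$ being trivial. Let $p=e\bar p$ and $p'=s\,e\,t$ with $e\in\Sigma$. If $s=\lambda$, apply the induction hypothesis with $e$ in place of $a$.

Otherwise $s$ is a closed walk at the tail of $e$. The walk $\bar p$ starts at the head of $e$ and uses exactly the edges of $s$ and $t$. Its first edge that occurs in $s$ starts at the head of an edge of $et$. So we can write $s=xy$ and $et=x't'$, where $x$ and $x'$ are nonempty and end at the same vertex. Here $x$ can be taken nonempty because $s$ is closed.

Let $b'$ be the first letter of $t'b$. Then $axyxb'$ is a walk, and Lemma 1 gives
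$$ap'b=a\,xy\,x'\,t'b\equiv a\,x'\,yx\,t'b.$$
The right side is a walk that begins with $ae$, so we are back in the case $s=\lambda$. ∎

**Lemma 4.** *For every frame $F$ there is a number $T$, independent of $L$, such that $F(\boldsymbol n)\equiv_LF(\boldsymbol n')$ whenever $\psi(F(\boldsymbol n))=\psi(F(\boldsymbol n'))$ and $\min(n_i,T)=\min(n'_i,T)$ for all $i$.*

*Proof.* Call $\boldsymbol c\in\mathbb Z^k$ a *relation* if $\sum c_i\psi(u_i)=0$. Write $\boldsymbol c'\sqsubseteq\boldsymbol c$ if each $c'_i$ lies between $0$ and $c_i$. By Dickson's lemma there are finitely many minimal nonzero relations. Every relation is a sum of minimal ones that lie below it.

Let $\boldsymbol c$ be minimal, with support $I$. Then $I$ is connected. Indeed, different components use disjoint sets of letters, so the restriction of $\boldsymbol c$ to a component is again a relation. We claim that there is a number $T_{\boldsymbol c}$ such that
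$$F(\boldsymbol n)\in\mathrm{Fac}(L)\ \text{ and }\ n_i\ge T_{\boldsymbol c}\text{ for all }i\in I\quad\Longrightarrow\quad F(\boldsymbol n)\equiv F(\boldsymbol n+\boldsymbol c).\tag{1}$$

Choose a loop $u$ of $I$, with first letter $b$ and last letter $a$. Choose $\boldsymbol m$ such that $\boldsymbol m$ and $\boldsymbol m+\boldsymbol c$ are positive on $I$. Put $z=u[\boldsymbol m]$ and $z'=u[\boldsymbol m+\boldsymbol c]$. Then $azb$ and $az'b$ are walks in $\Gamma_z$ with equal letter counts. Let $J$ be given by Lemma 3.

If $T_{\boldsymbol c}$ is large enough in terms of $J$ and $\boldsymbol m$, we can gather $\boldsymbol m$ on each of $J$ consecutive copies of $u$ in $F(\boldsymbol n)$. Hence $z^J\in\mathrm{Fac}(L)$, and so $azb\equiv az'b$.

Now start afresh, with the second copy of $u$ in its run as the seed. Gather $\boldsymbol m$ in $F(\boldsymbol n)$, and gather $\boldsymbol m+\boldsymbol c$ in $F(\boldsymbol n+\boldsymbol c)$. The results differ only in that one has $azb$ where the other has $az'b$. This proves (1).

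Let $T$ be at least every $T_{\boldsymbol c}$, and let $\boldsymbol n,\boldsymbol n'$ be as in the statement. If neither string is a factor, we are done. So assume by symmetry that $F(\boldsymbol n)\in\mathrm{Fac}(L)$. The relation $\boldsymbol n'-\boldsymbol n$ is supported on coordinates where both vectors are at least $T$. Add its minimal summands to $\boldsymbol n$ one at a time. Every intermediate vector lies coordinatewise between $\boldsymbol n$ and $\boldsymbol n'$, so (1) applies at each step. ∎

Take the automaton of Theorem 1 for the trivial guard, and let $T$ satisfy Lemma 4 for all of its finitely many frames. Cutting its counters off at $T$ gives a finite automaton. Let $h$ map each string to the state transformation that it induces in this automaton. If $h(x)=h(y)$ and $\psi(x)=\psi(y)$, then $F_x=F_y$, and Lemma 4 applies to $\boldsymbol n_x$ and $\boldsymbol n_y$. We have proved the structure theorem.

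**Theorem 2.** *For every alphabet $\Sigma$ there is a homomorphism $h$ from $\Sigma^*$ to a finite monoid such that, for every 2D-substitutable language $L\subseteq\Sigma^*$,*
$$h(x)=h(y)\ \text{ and }\ \psi(x)=\psi(y)\quad\Longrightarrow\quad x\equiv_Ly.$$

## 4 Substitutable languages over small alphabets

Substitutability and multiple context-freeness are imposed as separate assumptions in [3, 15]. We now determine when the first implies the second. Throughout, $q\ge2$.

Call $P\subseteq\mathbb N^k$ *rectangular* if, for all $\boldsymbol a,\boldsymbol a',\boldsymbol b,\boldsymbol b'\in\mathbb N^k$,
$$\boldsymbol a+\boldsymbol b,\ \ \boldsymbol a'+\boldsymbol b,\ \ \boldsymbol a+\boldsymbol b'\in P\quad\Longrightarrow\quad\boldsymbol a'+\boldsymbol b'\in P.$$
Consider the congruence that identifies $\boldsymbol a$ and $\boldsymbol a'$ when $\boldsymbol a+\boldsymbol b'\in P\iff\boldsymbol a'+\boldsymbol b'\in P$ for all $\boldsymbol b'$. Taking $\boldsymbol b=0$ above shows that a nonempty rectangular set is one of its classes. By Proposition 3, rectangular sets are semilinear.

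**Lemma 5.** *Let $\sigma\le4q$. For every frame $F$ there is a vector $\boldsymbol t$ such that, for every qD-substitutable $L$, the set $P=\{\boldsymbol n\in\mathbb N^k\mid F(\boldsymbol t+\boldsymbol n)\in L\}$ is rectangular.*

*Proof.* If $\boldsymbol t$ has this property, so does every larger vector. Call the maximal connected sets of loops *clusters*. We use induction on their number $j$. Frames without loops and empty sets $P$ need no argument.

*Suppose that $j\le2q$.* Put $t_i=6$ for all $i$. Since $P\ne\emptyset$, every $u_i^4$ is in $\mathrm{Fac}(L)$. In each cluster choose one run, and take the first two copies of its loop as seeds. Number the clusters by the positions of their seeds from left to right.

Consider $F(\boldsymbol t+\boldsymbol a+\boldsymbol b)$. In the $i$th cluster, gather the restriction of $\boldsymbol 1+\boldsymbol a$ on one seed, which becomes $U_i$. Gather the restriction of $\boldsymbol 1+\boldsymbol b$ on the other, which becomes $V_i$. Let $U_i$ be on the right for odd $i$ and on the left for even $i$. Then
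$$F(\boldsymbol t+\boldsymbol a+\boldsymbol b)\equiv y_0\,V_1\,(U_1y_1U_2)\,V_2y_2V_3\,(U_3y_3U_4)\,V_4\cdots y_j,$$
where the $y_i$ depend on neither $\boldsymbol a$ nor $\boldsymbol b$. For odd $j$, the last bracket contains $U_j$ alone.

The brackets form a tuple $\boldsymbol v(\boldsymbol a)$ with $\lceil j/2\rceil\le q$ components, and the remainder is a context $w(\boldsymbol b)$. Thus $\boldsymbol a+\boldsymbol b\in P$ if and only if $w(\boldsymbol b)\odot\boldsymbol v(\boldsymbol a)\in L$. By qD-substitutability, $P$ is rectangular.

*Suppose that $j>2q$.* We shall join two clusters. We may replace every run by $u_i\,u_i^{n_i}\,u_i$ and count the two outer copies as parts of the constants, since this only shifts $\boldsymbol t$.

For each cluster, consider the last position of $F(\boldsymbol n)$ that carries one of its letters, say $c$. This position lies in a constant. It can be the final position of that constant only at the very end of the string. So every cluster but at most one has an *exit*: an occurrence of $cd$ inside a constant, where the letter $c$ belongs to the cluster and the letter $d$ does not.

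If the letters $d$ were all distinct and belonged to no cluster, we would have $\sigma\ge j+(j-1)>4q$. Hence one of two cases occurs. In both, let $N\ge2$, and assume that the exponents are large enough and that $F(\boldsymbol n)\in L$.

1. *Some exit $cd$ has $d$ in another cluster.* Choose conjugates $u$ and $v$ of loops of the two clusters such that $u$ ends with $c$ and $v$ begins with $d$. By Lemma 2(b), we can take $N$ copies from each of the two runs and turn $cd$ into $c\,u^Nv^N\,d$.

2. *Two clusters have exits $c'd$ and $cd$, in this order, with $d$ in no cluster.* Choose conjugates $v$ and $u$ of their loops that end with $c'$ and $c$, respectively. By Lemma 2(b), we can turn the exits into $c'v^Nd$ and $cu^Nd$. Now $c'vvd\in\mathrm{Fac}(L)$, so Lemma 1 gives $c'\,v\,z\,d\equiv c'\,z\,v\,d$ for all nonempty $z$. Applying this $N$ times restores the first exit and turns the second into $c\,u^Nv^N\,d$.

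Write $N=m+2$. For $0\le i<m$, the step
$$u^2(vu)^i\,|\,u^{m-i}\,|\,v\,|\,v^{m-i+1}\ \longmapsto\ u^2(vu)^{i+1}u^{m-i-1}v^{m-i+1}$$
is a swap. Hence $u^Nv^N\equiv u^2(vu)^mv^2$.

Let $F'(\boldsymbol n,m)$ be the frame obtained from $F(\boldsymbol n)$ by inserting $u^2(vu)^mv^2$ between $c$ and $d$. It does not depend on $L$. Its new loop $vu$ joins two clusters, so the induction hypothesis gives a vector $(\boldsymbol t',m)$ for $F'$. We may assume that all $t'_i\ge4$. Let $\boldsymbol t$ be $\boldsymbol t'$ with $m+2$ added in the coordinates of the two runs from which copies were taken.

If $P\ne\emptyset$, carry out the steps above on one string $F(\boldsymbol t+\boldsymbol n)\in L$. This shows that the factors that justify them belong to $\mathrm{Fac}(L)$. These factors are the fourth powers of the two loops, the string $u^Nv^N$, and in the second case $c'vvd$. None depends on $\boldsymbol n$. Therefore
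$$F(\boldsymbol t+\boldsymbol n)\equiv F'(\boldsymbol t'+\boldsymbol n,\,m)\qquad\text{for all }\boldsymbol n.$$
So $P$ is obtained from a rectangular set by setting its last coordinate to zero, and it is rectangular. ∎

For $\sigma\le4q$ it follows, by induction on the number of runs, that every $P_F(L)$ is semilinear. Its part above $\boldsymbol t$ is a translate of a rectangular set. Every other vector has $n_i<t_i$ for some $i$, and each of the finitely many ways of fixing such a coordinate gives a frame with fewer runs. By Corollary 1(b), $L$ is an MCFL.

To see that $4q$ is sharp, consider the graph with vertices $0,\dots,2q$, a loop $a_i$ at each vertex $i$, and an edge $b_i$ from $i-1$ to $i$ for $i\ge1$. It has $4q+1$ edges. For an arbitrary set $E\subseteq\mathbb N$, put
$$x_n=a_0^n\,b_1a_1^n\cdots b_{2q}a_{2q}^n,\qquad L_E=\{x_n\mid n\in E\}.$$
Suppose that $w\odot\boldsymbol u=x_n$, $w\odot\boldsymbol v=x_{n'}$ and $w'\odot\boldsymbol u=x_{n''}$ belong to $L_E$, where the tuples have at most $q$ components.

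The components of $\boldsymbol u$ are walks with at most $2q$ end vertices in total. So some vertex $i$ is not among these. If $0<i<2q$, the block $b_ia_i^nb_{i+1}$ of $x_n$ lies wholly in a piece of $w$ or wholly in a component of $\boldsymbol u$. Then $n'=n$ or $n''=n$, respectively. If $i=0$ or $i=2q$, then $w$ begins with $a_0^nb_1$ or ends with $b_{2q}a_{2q}^n$, and again $n'=n$.

Corresponding components of $\boldsymbol u$ and $\boldsymbol v$ have the same end vertices, because $w$ determines them. Hence $w'\odot\boldsymbol v$ is a walk from $0$ to $2q$ with letter counts $\psi(x_{n'})+\psi(x_{n''})-\psi(x_n)$. Such a walk is determined by its letter counts, so it equals $x_{n'}$ or $x_{n''}$. Thus $L_E$ is qD-substitutable for every $E$.

**Theorem 3.** *Let $q\ge2$. If $|\Sigma|\le4q$, then every qD-substitutable language over $\Sigma$ is an MCFL and is recognized in linear time. If $|\Sigma|>4q$, then there are uncountably many qD-substitutable languages over $\Sigma$, and in particular undecidable ones.*

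## 5 Stochastic finite learning without observability

### 5.1 Probabilistic multiple context-free grammars

In this section $\Sigma$, $q\ge2$ and $r\ge1$ are fixed. A rule of a multiple context-free grammar has the form
$$A(\boldsymbol\alpha)\leftarrow B_1(\boldsymbol z_1),\dots,B_n(\boldsymbol z_n).$$
Here the $\boldsymbol z_i$ are tuples of variables. The *pattern* $\boldsymbol\alpha$ is a tuple of strings of letters and variables, in which each of these variables occurs once. If each $B_i$ derives $\boldsymbol v_i$, then $A$ derives the tuple $\boldsymbol\alpha(\boldsymbol v_1,\dots,\boldsymbol v_n)$ obtained by substitution. The tuple derived by a tree $t$ is its *yield* $Y(t)$. The start symbol is $S$.

We use the normal form of [15]. A pattern is *good* if its components are nonempty and the variables of each $\boldsymbol z_i$ occur in their given order, no two of them adjacent within a component. Let $\mathbb G(q,r)$ be the class of grammars with good patterns, tuples of at most $q$ components, and $n\le r$ in every rule.

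If a good pattern is put into a context and all arguments but one are filled in, the result is again a context. Consequently, good patterns preserve $\equiv_L$ in each argument, and the part of a derivation tree outside a subtree yields a context.

A *probabilistic grammar* $H$ assigns a probability distribution $\pi$ to the rules of each nonterminal. The *weight* $\hat\pi(t)$ of a tree is the product of its rule probabilities. The probability $\Pr_H(x)$ is the total weight of the derivation trees of $x$, and any missing mass goes to a symbol $\#$. We put $\Lambda=\max\{2,\sum_x|x|\Pr_H(x)\}$.

Following [3], an SF learner receives $\delta$ and independent examples. It must stop, and with probability at least $1-\delta$ its output must generate exactly $L(H)$.

**Definition 3.** The grammar $H$ is *$\mu$-frequent* if, for every rule, the derivation trees that use it have total weight at least $\mu$.

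For unambiguous grammars, $\mu$-observability implies this property. The converse fails badly.

*Example 1.* The language $\{a,b\}^n$ is qD-substitutable for all $q$. Generate it from $A_n$ by the rules $A_{i+1}(z_1z_2)\leftarrow A_i(z_1),A_1(z_2)$ and the two equally likely rules $A_1(a)\leftarrow$ and $A_1(b)\leftarrow$. This grammar is $\frac12$-frequent, but every string has probability $2^{-n}$.

### 5.2 Every probable set is characteristic

Let $\eta(x)=(h(x),\psi(x))$, with $h$ from Theorem 2. This homomorphism takes $O(\ell^\sigma)$ values on the strings of length at most $\ell$. Representatives of these values can be listed by breadth-first search.

We carry out Yoshinaka's construction [15] modulo $\eta$. Let $X$ be a finite set of nonempty strings, the longest of which has length $\ell$. The grammar $\mathcal G(X)$ has a start symbol $S$, and a nonterminal $[\![\boldsymbol v]\!]$ for each $m$-word $\boldsymbol v$ with $m\le q$ and total length at most $\ell$. Two nonterminals are identified if their components have the same $\eta$-values. The rules are as follows.

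- **I.** $[\![\boldsymbol\alpha(\boldsymbol v_1,\dots,\boldsymbol v_n)]\!](\boldsymbol\alpha)\leftarrow[\![\boldsymbol v_1]\!](\boldsymbol z_1),\dots,[\![\boldsymbol v_n]\!](\boldsymbol z_n)$, where $0\le n\le r$ and $\boldsymbol\alpha$ is good and has no two adjacent letters.
- **II.** $[\![\boldsymbol u]\!](\boldsymbol z)\leftarrow[\![\boldsymbol v]\!](\boldsymbol z)$, if $\eta(w\odot\boldsymbol u),\eta(w\odot\boldsymbol v)\in\eta(X)$ for some context $w$.
- **III.** $S(z)\leftarrow[\![x]\!](z)$, if $x\in X$.

Only finitely many patterns occur, and tuples and contexts can be assembled from representatives. So $\mathcal G(X)\in\mathbb G(q,r)$ is computable from $\eta(X)$ in time polynomial in $\ell$.

A rule of type I with an arbitrary good pattern can be simulated. Keep only the last letter of each maximal block of letters. If a variable precedes the block in its component, append the omitted letters to that variable beforehand by unary rules. Otherwise prefix them afterwards. All intermediate tuples have total length at most $\ell$.

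The next lemma turns approximate coverage into exact correctness. Its majority argument is in the spirit of the self-correction of Blum, Luby and Rubinfeld [2]. Put
$$\varepsilon=\frac{\mu^2}{4(r+2)}.$$

**Lemma 6.** *Let $H$ be a $\mu$-frequent probabilistic grammar in $\mathbb G(q,r)$ whose language $L$ is qD-substitutable. If $X\subseteq L$ is finite and $\Pr_H(L\setminus X)\le\varepsilon$, then $\mathcal G(X)$ generates $L$.*

*Proof.* By Theorem 2, identified tuples are equivalent, and every string with its $\eta$-value in $\eta(X)$ belongs to $L$. Induction on derivations shows that every tuple derived from $[\![\boldsymbol v]\!]$ is equivalent to $\boldsymbol v$. This uses goodness for type I and substitutability for type II. Hence $\mathcal G(X)$ generates a subset of $L$.

For the converse, let $Z_A\le1$ be the total weight of the finite trees of a nonterminal $A$ of $H$, and let $D_A=\hat\pi/Z_A$. Under $D_A$, the root carries a rule $\rho$ with children $B_1,\dots,B_n$ with probability $p_\rho=\pi(\rho)\prod_iZ_{B_i}/Z_A$. Given this rule, the subtrees are independent with laws $D_{B_i}$. So a tree with law $D_S$ can be generated by drawing its rules independently in preorder. Call a derivation tree *bad* if its yield is not in $X$.

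Fix $A$. Draw a derivation tree conditioned on containing an $A$-node, and cut it at the first such node in preorder. The two parts are independent, the lower one has law $D_A$, and the tree is bad with probability at most $\varepsilon/\mu$. By averaging, there is a context $w_A$ such that
$$M_A=\{\boldsymbol v\mid w_A\odot\boldsymbol v\in X\}$$
contains the yield of a $D_A$-tree with probability at least $1-\varepsilon/\mu$. For the start symbol, $w_S=\Box$ and $M_S=X$. By the rules of type II, all $[\![\boldsymbol v]\!]$ with $\boldsymbol v\in M_A$ derive the same set of tuples. Call it $L_A$.

Now fix a rule $\rho$ with head $A$, pattern $\boldsymbol\alpha$ and children $B_1,\dots,B_n$. The derivation trees containing $\rho$ have total weight $W\ge\mu$. Draw one of them according to weight, and write it as $C[\rho(t_1,\dots,t_n)]$, cut at the first $\rho$-node. It is bad with probability at most $\varepsilon/\mu$, and $t_i$ has law $D_{B_i}$. Draw $t'$ from $D_A$ independently.

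A given pair $(C,t')$ has probability $p_\rho\hat\pi(C[t'])/W$. A tree $\tau$ arises as $C[t']$ from $\nu(\tau)$ pairs, where $\nu(\tau)$ counts the $A$-nodes of $\tau$ that no $\rho$-node precedes. Under $D_S$ we have $\Pr[\nu>i]\le(1-p_\rho)^i$, and hence $\mathrm E[\nu^2]\le2/p_\rho^2$. Since $Z_S\le1$, the Cauchy–Schwarz inequality gives
$$\Pr\bigl[C[t']\text{ is bad}\bigr]=\frac1W\sum_{\tau\text{ bad}}\hat\pi(\tau)\,p_\rho\,\nu(\tau)\le\frac{\sqrt{2\varepsilon}}{\mu}.$$

We have $(r+2)\varepsilon/\mu+\sqrt{2\varepsilon}/\mu\le\frac14+\frac1{\sqrt6}<1$. So there is an outcome in which

- neither $C[\rho(t_1,\dots,t_n)]$ nor $C[t']$ is bad,
- $Y(t')\in M_A$, and
- $Y(t_i)\in M_{B_i}$ for all $i$.

A rule of type II leads from $[\![Y(t')]\!]$ to $[\![\boldsymbol\alpha(Y(t_1),\dots,Y(t_n))]\!]$. A simulated rule of type I leads from there to the $[\![Y(t_i)]\!]$. Therefore $\boldsymbol\alpha(L_{B_1},\dots,L_{B_n})\subseteq L_A$.

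This holds for every rule, so $L_A$ contains every tuple that $A$ derives in $H$. For $A=S$, the rules of type III finish the proof. ∎

### 5.3 The learner

It remains to find such a set $X$ from few examples.

**Lemma 7.** *One can assign to each finite set $K$ of strings a finite set $X(K)$ with the following properties.*

1. *$K\subseteq X(K)\subseteq L$ for every qD-substitutable $L\supseteq K$.*
2. *Membership in $X(K)$ and the set $\eta(X(K))$ are computable in polynomial time.*
3. *In any sequence with $x_i\notin X(\{x_1,\dots,x_{i-1}\})$ for all $i$, at most $b(\ell)$ strings have length at most $\ell$. Here $b(\ell)=O(\ell^\sigma)$, and $b(\ell)$ is polylogarithmic if $\sigma\le4q$.*

*Proof.* If $\sigma>4q$, take $X(K)=\eta^{-1}(\eta(K))$ and use Theorem 2.

Let $\sigma\le4q$. Given $x$, take the frame and the vector $\boldsymbol n$ from Theorem 1, and the vector $\boldsymbol t$ from Lemma 5. If $\boldsymbol n\ge\boldsymbol t$, absorb $\boldsymbol t$ into the constants. Otherwise absorb the first run with $n_i<t_i$ into a constant, and repeat with the new frame. This gives a *code* $(F,\boldsymbol n)$ with $x\equiv F(\boldsymbol n)$ and $|x|=|F(\boldsymbol n)|$. The frame $F$ comes from a fixed finite set, and $P_F(L)$ is rectangular for every qD-substitutable $L$.

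A rectangular set that contains $\boldsymbol x,\boldsymbol y,\boldsymbol z$ also contains $\boldsymbol x-\boldsymbol y+\boldsymbol z$ whenever this vector is nonnegative. To see this, take $\boldsymbol b=\min(\boldsymbol x,\boldsymbol y)$, $\boldsymbol a=\boldsymbol y-\boldsymbol b$, $\boldsymbol a'=\boldsymbol x-\boldsymbol b$ and $\boldsymbol b'=\boldsymbol z-\boldsymbol a$.

Let $\ell_K$ be the greatest length in $K$. For each frame $F$ with $k$ runs, take the vectors of those codes of $K$ that have frame $F$, and close them under this operation inside $[0,2\ell_K]^k$. Let $X(K)$ consist of the strings whose codes are obtained. Property 1 follows.

Since $k$ is bounded, the closures are computable in polynomial time. The members of $X(K)$ have length $O(\ell_K)$. Up to this length there are polynomially many pairs of an $\eta$-value and a configuration of the counting automaton, and a search through the reachable pairs finds $\eta(X(K))$. This proves property 2.

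Property 3 is analogous to the mistake bound for integer lattices [8]. Fix $F$, and let $D$ be least with $2^D>(2\ell+1)^k$. Divide each coordinate range into $\{0\}$ and the intervals $[(1+1/D)^i,(1+1/D)^{i+1})$. This divides the integer points of $[0,\ell]^k$ into $O((D\log\ell)^k)$ boxes.

Suppose that the sequence has codes with frame $F$ and vectors $\boldsymbol y_0,\dots,\boldsymbol y_D$, in this order, in one box. The differences $\boldsymbol d_i=\boldsymbol y_i-\boldsymbol y_0$ satisfy $|\boldsymbol d_i|\le\boldsymbol y_0/D$ in each coordinate. So all vectors $\boldsymbol y_0+\sum_{i=1}^D\theta_i\boldsymbol d_i$ with $\theta_i\in\{0,\pm1\}$ lie between $0$ and $2\boldsymbol y_0$.

By the choice of $D$, two different subsets of $\boldsymbol d_1,\dots,\boldsymbol d_D$ have the same sum. Hence $\boldsymbol d_j=\sum_{i<j}\theta_i\boldsymbol d_i$ for some $j\ge1$ and such coefficients. Adding these terms to $\boldsymbol y_0$ one at a time shows that $\boldsymbol y_j$ already belonged to the closure when it appeared. This is a contradiction, so each box contains at most $D$ of the codes. ∎

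The learner starts with $K=\emptyset$ and works in rounds, using Angluin's schedule for testing hypotheses by sampling [1]. In round $i$ it draws up to
$$m_i=\lceil\varepsilon^{-1}\ln(2i^2/\delta)\rceil$$
examples, of which those equal to $\#$ have no effect. As soon as a string outside $X(K)$ appears, it adds that string to $K$ and starts the next round. If no such string appears, it outputs $\mathcal G(X(K))$ and stops. The running time is polynomial in the size of the data.

We always have $X(K)\subseteq L$. By Lemma 6, the output can be wrong only if $\Pr_H(L\setminus X(K))>\varepsilon$. The probability of stopping with such a set in round $i$ is at most $(1-\varepsilon)^{m_i}\le\delta/(2i^2)$. These bounds sum to less than $\delta$.

To bound the number of rounds, fix $R$ and put $\ell=8m_R\Lambda$. Given the past, a round $i\le R$ adds a string longer than $\ell$ with probability at most $1/8$, by Markov's inequality. If $R\ge2b(\ell)$, the learner passes round $R$ only if at least $R/2$ rounds add such a string. This has probability at most $2^R8^{-R/2}=2^{-R/2}$.

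Since $m_R$ grows logarithmically in $R$, the inequality $R\ge2b(8m_R\Lambda)$ holds for all $R\ge R_0$, where $R_0$ is polynomial in $\Lambda$, $1/\mu$ and $\log(1/\delta)$. If $\sigma\le4q$, then $\Lambda$ can be replaced here by $\log\Lambda$. The expected number of examples is $O(R_0m_{R_0})$.

**Theorem 4.** *Fix $\Sigma$, $q\ge2$ and $r\ge1$. There is a learner that, given only $\mu$ and $\delta$, SF learns every $\mu$-frequent probabilistic grammar in $\mathbb G(q,r)$ that has a qD-substitutable language and finite $\Lambda$. It outputs a grammar in $\mathbb G(q,r)$ and runs in time polynomial in the size of the data. Its expected number of examples is polynomial in $\Lambda$, $1/\mu$ and $\log(1/\delta)$. If $|\Sigma|\le4q$, it is polynomial in $\log\Lambda$, $1/\mu$ and $\log(1/\delta)$.*

This is polynomial SF learning in the sense of [3] for every family in which $1/\mu$ and $\Lambda$ are polynomial in the size of the grammar. When $|\Sigma|\le4q$, the expected length may even be exponential.

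## 6 Discussion

Multidimensional substitutability was introduced to learn dependencies beyond the context-free ones. Theorems 1 and 2 show that the dependencies it can enforce in arbitrarily long sentences are numerical. It can require that two parts of a sentence contain equally many items. It cannot require that they list the same items in the same order, and no finite guard changes this. A learnable class that includes duplication must therefore weaken substitutability in another way. The same rigidity gives the sharp threshold of Theorem 3 and allows exact learning from strings that are individually improbable.

Some limitations remain. The monoid in Theorem 2 is very large, and the degrees of the polynomials in Theorem 4 depend on the alphabet. The sample bound of [3] does not involve $\Lambda$, so it remains preferable for observable grammars. The grammar supplied by Theorem 3 may have dimension greater than $q$. We leave open whether dimension $q$ always suffices there, and whether a polynomial-time learner can achieve polylogarithmic dependence on $\Lambda$ over more than $4q$ letters.

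## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47:549–595, 1993.

[3] J. Case, R. Yoshinaka, and T. Zeugmann. Stochastic finite learning of some mildly context-sensitive languages.

[4] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *J. Mach. Learn. Res.*, 8:1725–1745, 2007.

[5] S. Eilenberg and M. P. Schützenberger. Rational sets in commutative monoids. *J. Algebra*, 13:173–191, 1969.

[6] R. Freese and R. McKenzie. *Commutator Theory for Congruence Modular Varieties*. Cambridge University Press, 1987.

[7] E. M. Gold. Language identification in the limit. *Inform. Control*, 10:447–474, 1967.

[8] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 21:240–266, 1992.

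[9] M.-C. Ho. The word problem of $\mathbb Z^n$ is a multiple context-free language. *Groups Complex. Cryptol.*, 10:9–15, 2018.

[10] F. Klaedtke and H. Rueß. Monadic second-order logics with cardinalities. In *ICALP 2003*, LNCS 2719, pages 681–696. Springer, 2003.

[11] T. Kuriyama. The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644, 2026.

[12] P. Rossmanith and T. Zeugmann. Stochastic finite learning of the pattern languages. *Machine Learning*, 44:67–91, 2001.

[13] H. Seki, T. Matsumura, M. Fujii, and T. Kasami. On multiple context-free grammars. *Theoret. Comput. Sci.*, 88:191–229, 1991.

[14] D. Thérien and A. Weiss. Graph congruences and wreath products. *J. Pure Appl. Algebra*, 36:205–215, 1985.

[15] R. Yoshinaka. Efficient learning of multiple context-free languages with multidimensional substitutability from positive data. *Theoret. Comput. Sci.*, 412:1821–1831, 2011.
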